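\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Shared Keys and the Square-Root Barrier\\ in One-Round Private Frequency Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much shared secret randomness does it take to improve on local differential privacy? Each of $n$ users holds a symbol from an alphabet of size $k$, and all of them simultaneously send one message to an untrusted, computationally unbounded analyst. With independent keys, the count of a symbol cannot be estimated with error below order $\sqrt n$. With long correlated keys, constant error is possible. We show that short keys cannot bridge this gap, however they are used. Suppose that the analyst's view is $(\epsilon,\delta)$-differentially private, with $\epsilon\le1$ and $\delta\le1/n$, and that the key entropy or the communication is at most $R\ge1$ per user. Then estimating each count within $\sigma\ge1$, with probability $2/3$, requires $R=\Omega(\min\{k,\sqrt n/\sigma\})$. We assume no linearity, no recoverability of the inputs, no secure aggregation and no resistance to collusion. For fixed $\epsilon$ and $k\ge n$, error $n^{1/2-\Omega(1)}$ is attainable if and only if the key entropy per user is $n^{\Omega(1)}$. For fixed $\epsilon$ and any sufficiently large constant error, the least key entropy per user is $\Theta(\min\{k,n\})$, up to an additive constant. At intermediate errors a polynomial gap remains between our bounds.
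\end{abstract}

\section{Introduction}\label{sec:intro}

Differential privacy~\cite{DMNS} is far more expensive without a trusted curator. A curator can release a histogram with constant error in each count. In the local model, where $n$ users randomize their own inputs, the error is of order $\sqrt n$~\cite{BNO,CSS,BS}. This square-root barrier depends on the independence of the users' random keys. If the keys are correlated and hidden from the analyst, the users can add noises that cancel in the sum, and the accuracy of a curator is restored.

Girgis, Data, Chaudhuri, Fragouli and Diggavi~\cite{GDCFD} proposed treating the entropy of the keys as a resource in local privacy, and asked whether one key can serve many samples. They proved that it cannot when the holder of the key must be able to \emph{recover} every sample. They deduced that, under this requirement, users gain nothing by sharing a key~\cite[Theorem~6 and the remark after it]{GDCFD}. When the goal is estimation, sharing does help, and the question becomes quantitative: how long must a shared key be in order to break the square-root barrier?

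We study this question for arbitrary one-round protocols. User $i$ holds $x_i\in[k]$ and publishes $Y_i=f_i(x_i,U,V)$. Here $U$ is a secret key available to all users, and $V$ is a key, possibly correlated with $U$, that the analyst also holds. The only privacy requirement is that the analyst's view be differentially private. Three familiar settings are special cases.

{\sf (i)} If $U$ consists of independent parts, one for each user, and $V$ is independent of $U$, we have non-interactive local privacy with public coins.

{\sf (ii)} If $V$ is a function of the users' keys, the analyst can undo part of the randomization, as the privileged analysts of~\cite{GDCFD} do.

{\sf (iii)} If the users' keys are dependent, we obtain correlated-noise mechanisms, one-round information-theoretic secure aggregation of noisy sketches, and private simultaneous messages protocols~\cite{FKN} that evaluate a differentially private function.

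\subsection{Motivation}

An input has only $\log k$ bits, yet the usual way to make noise cancel is to mask a vector with $k$ coordinates, or a long sketch of it. This looks wasteful. A one-time pad of $\log k$ bits already hides an input, and with a trusted shuffler, messages of polylogarithmic length give polylogarithmic error~\cite{GGKPV}. One might hope that a nonlinear use of a common key would do as well.

The standard lower bounds do not exclude this. Arguments based on recovering the inputs, or on communication alone, stop at $\log k$ per user. Arguments from secure computation assume that the messages reveal nothing beyond the output, whereas differential privacy lets them reveal a constant amount about every user.

\subsection{Contributions}

Let $R\ge1$ bound the key entropy per user, or the communication per user, and let $\sigma\ge1$ be the error in each count. The lower bounds below hold for $\epsilon\le1$ and $\delta\le1/n$.

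$\bullet$ Our main result (Theorem~\ref{thm:main}) is that every private one-round protocol has $R=\Omega(\min\{k,\sqrt n/\sigma\})$. On alphabets of polynomial size, polylogarithmic keys therefore improve on the local model by at most a polylogarithmic factor. The main tool (Lemma~\ref{lem:memory}) is a new inequality that limits, in terms of its entropy, the number of counters that one private message can update.

$\bullet$ A second argument gives $R=\Omega(\min\{k/\sigma^2,n/\sigma^3\})$ (Theorem~\ref{thm:central}). Hence constant error needs $\Omega(n^2)$ bits of key in total when $k\ge n$. The same argument applies to distribution estimation.

$\bullet$ For fixed $\epsilon$ and $\sigma$ above a constant, $R=O(\min\{k,\lceil n/\sigma^2\rceil\})$ suffices (Theorem~\ref{thm:upper}). This matches the lower bound at constant error. At intermediate errors we can prove the scheme optimal only among protocols that resist a constant fraction of colluding users (Theorem~\ref{thm:collusion}).

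\subsection{Related work}

Besides~\cite{GDCFD}, the closest work is that of Chen, \"Ozg\"ur, Cormode and Bharadwaj~\cite{COCB}. They determine the communication cost of frequency estimation by secure aggregation, up to logarithmic factors, and show that central accuracy on a large alphabet takes a number of bits per user that is roughly linear in $n$. Their lower bounds assume that the transcript reveals nothing beyond the histogram, and nothing at all when too many messages are missing. Theorem~\ref{thm:central} gives a linear bound from differential privacy alone. The key and communication costs of exact secure computation have been studied for sums (see~\cite{YZWT} and its references) and for general functions~\cite{FKN,BR}, again under security requirements that we do not impose.

Combining noise with cancelling masks is a well-established idea~\cite{SCRCS}. Vithana, Cadambe, Calmon and Jeong~\cite{VCCJ} optimize correlated Gaussian noise for mean estimation with linear decoders; see also~\cite{PACZ}. Noisy count sketches~\cite{CCF} are used in~\cite{COCB}, and the variance of a median of a few sketch rows is analyzed in~\cite{LPT}. Our scheme is assembled from these known ingredients, and we include it to calibrate the lower bounds.

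With independent keys, very short messages already attain the optimal local rates~\cite{AS,CKO}. A trusted curator can answer many queries with logarithmically many random bits~\cite{CSV,GKKM}. Our results show that no such saving is possible when each message depends on a single input.

Several of our techniques have precedents. Summing entropy increments along a random walk is the method of~\cite{KV,BDKY}, and bounding a correlation through the inverse of a reversible generator is familiar from~\cite{KipV}. Rerunning a decoder on alternative messages is the residual-function attack of secure computation~\cite{HLP}. Fisher information under local privacy is bounded in~\cite{BCO}.

\subsection{Paper organization}

Section~\ref{sec:prelim} defines the model, and Section~\ref{sec:results} states the results. Section~\ref{sec:main} proves the square-root barrier. Section~\ref{sec:central} treats accuracy close to that of a curator, and Section~\ref{sec:upper} describes the scheme. Auxiliary lemmas are proved in the appendices.

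\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\textbf{Notation:} We write $[k]=\{1,\dots,k\}$ and assume $k\ge2$. Logarithms are natural, so entropy is measured in nats. For a vector $x$ and a set $B$ of indices, $x_B$ is the corresponding subvector, and $x_{-i}$ omits coordinate $i$. The number of entries of $x$ equal to $a$ is $h_a(x)$. The letter $c$ denotes a positive absolute constant, which may differ between statements.

\subsection{Differential Privacy with Shared Keys}

A \emph{protocol} consists of discrete random variables $(U,V)$, encoders $f_1,\dots,f_n$ and an estimator. The pair $(U,V)$ has an arbitrary joint law and is independent of the inputs. On input $x\in[k]^n$, user $i$ sends
\[
Y_i=f_i(x_i,U,V)\in\mathcal Y_i,
\]
where $\mathcal Y_i$ is countable. The analyst sees $(Y,V)$, where $Y=(Y_1,\dots,Y_n)$. Private coins of the users are part of $U$. Public coins and the analyst's coins are part of $V$.

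\begin{definition}
A protocol is \emph{$(\epsilon,\delta)$-private} if, for all inputs $x,x'$ that differ in one coordinate and all sets $E$,
\begin{equation}\label{eq:dp}
\Pr[(Y,V)\in E\mid x]\le e^\epsilon\Pr[(Y,V)\in E\mid x']+\delta .
\end{equation}
It is private \emph{against $\tau$ colluders}, where $\tau\le n-1$, if two further conditions hold. First, $U=(U_1,\dots,U_n)$ and $f_i$ depends on $U$ only through $U_i$. Second, for every set $B$ of at most $\tau$ users, \eqref{eq:dp} holds for $(Y,V,U_B)$ whenever the differing coordinate lies outside $B$.
\end{definition}

Collusion appears only in Theorems~\ref{thm:upper} and~\ref{thm:collusion}. For discrete random variables $(X,W)$, write
\[
r(x,w)=\frac{\Pr[W=w\mid X=x]}{\Pr[W=w]} .
\]
We use privacy only through the next lemma, which is proved in Appendix~\ref{app:privacy}.

\begin{lemma}\label{lem:privacy}
Let $X\in[m]$ take each value with probability at least $1/(2m)$. Suppose that $\Pr[W\in E\mid X=x]\le e\Pr[W\in E\mid X=x']+\delta$ for all $x,x',E$, where $\delta\le1/m$. Then $I(X;W)\le3$. Moreover, if $g$ is vector valued, $\E g(X)=0$ and $\E\,g(X)g(X)^{\mathsf T}\preceq\beta\,\mathrm{Id}$, then $\E\|\E[g(X)\mid W]\|^2\le9\beta$.
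\end{lemma}

Suppose that a $(1,\delta)$-private protocol is run on independent inputs whose laws are as in the lemma, with $\delta\le1/m$. The lemma and the chain rule give
\begin{equation}\label{eq:mi}
I(X_i;Y,V,X_{-i})\le3\quad\text{for all }i,\qquad I(X;Y\mid V)\le3n .
\end{equation}

\subsection{Randomness and Communication}

For $R\ge1$, a protocol has \emph{cost at most $R$} if
\[
H(U\mid V)\le nR\qquad\text{or}\qquad\sum_{i=1}^n\log|\mathcal Y_i|\le nR .
\]
A lower bound on the cost thus applies to the key entropy when communication is unlimited, and to communication when the key is unlimited. The analyst's key is free. In either case, for random inputs $X$,
\begin{equation}\label{eq:cost}
H(Y\mid V)\le nR+I(X;Y\mid V).
\end{equation}
In the first case this holds because $H(Y\mid X,V)\le H(U\mid V)$, and in the second it is immediate.

We also use a form of Han's inequality. For any discrete $O$ and any set $B$, the chain rule gives $H(Y_B\mid Y_{B^c},O)\le\sum_{j\in B}H(Y_j\mid Y_1,\dots,Y_{j-1},O)$. So if a random set $B$ contains each index with probability at most $\gamma$, then
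\begin{equation}\label{eq:han}
\E_B\,H(Y_B\mid Y_{B^c},O)\le\gamma\,H(Y\mid O).
\end{equation}

\subsection{Problem Formulation}

\textbf{\em Frequency estimation:} The analyst outputs $Z=Z(Y,V)\in\mathbb R^k$. The protocol is \emph{$\sigma$-accurate} if
\[
\Pr\big[\,|Z_a-h_a(x)|\le\sigma\,\big]\ge\tfrac23\qquad\text{for all }x\in[k]^n\text{ and }a\in[k].
\]
The heavy hitter risk used in~\cite{GDCFD} is $\rho=\frac1n\sup_x\E\max_a|Z_a-h_a(x)|$. By Markov's inequality, a protocol with risk $\rho$ is $3n\rho$-accurate.

\textbf{\em Distribution estimation:} The inputs are i.i.d.\ from an unknown distribution $\mathbf p$ on $[k]$. The analyst outputs $\hat{\mathbf p}(Y,V)$, and the risk is $\sup_{\mathbf p}\E\|\hat{\mathbf p}-\mathbf p\|_1$.

\section{Main Results}\label{sec:results}

We first state two lower bounds that hold for all protocols, and then compare them with a scheme. Table~\ref{tab:summary} collects the bounds for frequency estimation.

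\subsection{The Square-Root Barrier}

\begin{theorem}\label{thm:main}
Let $R,\sigma\ge1$. If a $(1,1/n)$-private protocol of cost at most $R$ is $\sigma$-accurate, then
\[
R\ \ge\ c\,\min\Big\{k,\ \frac{\sqrt n}{\sigma}\Big\}.
\]
\end{theorem}

The proof is in Section~\ref{sec:main}. The constant it gives is very small, and we have not tried to optimize it. Taking $\sigma=\max\{1,3n\rho\}$ gives the following bound, with the same constant $c$.

\begin{corollary}
If $1\le R<c\min\{k,\sqrt n\}$, every $(1,1/n)$-private protocol of cost at most $R$ has heavy hitter risk at least $c/(3R\sqrt n)$.
\end{corollary}

\begin{remark}
The proof uses privacy only through~\eqref{eq:mi}. The theorem therefore also holds under mutual-information differential privacy~\cite{CY} with a bound of $3$ nats.
\end{remark}

\begin{remark}
The messages must be simultaneous. Suppose that the last user may read the others' messages before speaking. The others can then send their inputs under one-time pads, and she can decode them and publish a noisy histogram. For $k=n$ this gives constant error with $O(\log n)$ key entropy per user.
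\end{remark}

\subsection{The Price of Central Accuracy}

\begin{theorem}\label{thm:central}
Consider a $(1,\delta)$-private protocol of cost at most $R$, where $R\ge1$.

(1) If $\delta\le1/n$ and the protocol is $\sigma$-accurate with $\sigma\ge1$, then $R\ge c\min\{k/\sigma^2,\ n/\sigma^3\}$.

(2) If $\delta\le1/k$ and its risk for distribution estimation is at most $1/200$, then $R\ge c\min\{k,\ k^3/n^2\}$.
\end{theorem}

The proof is in Section~\ref{sec:central}. A curator can learn a distribution to constant $\ell_1$ error from $O(k)$ samples. By part~(2), doing so with $O(k)$ users in our model costs $\Omega(k)$ per user, which is exponential in the length of an input.

\subsection{Achievability}

\begin{theorem}\label{thm:upper}
For each $\epsilon\in(0,1]$ there is a constant $C_\epsilon$ such that, for all $n,k$ and all $\sigma\ge C_\epsilon$, some $\sigma$-accurate protocol is $(\epsilon,0)$-private against $n-1$ colluders and satisfies
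\[
H(U\mid V)\le C_\epsilon\,n\,\min\{k,\lceil n/\sigma^2\rceil\}.
\]
\end{theorem}

The scheme is described in Section~\ref{sec:upper}. Theorems~\ref{thm:main}--\ref{thm:upper} together give the following.

\begin{corollary}
Fix $\epsilon\in(0,1]$, and consider $(\epsilon,\delta)$-private protocols with $0\le\delta\le1/n$.

(1) For fixed $\eta\in(0,\frac12)$ and large $n$, accuracy $n^{1/2-\eta}$ requires cost $\Omega(\min\{k,n^\eta\})$, and it is attained at cost $O(\min\{k,n^{2\eta}\})$.

(2) For fixed $\sigma\ge\max\{1,C_\epsilon\}$, the least cost of a $\sigma$-accurate protocol is $\Theta(\min\{k,n\})$.
\end{corollary}

The proof of Theorem~\ref{thm:main} simplifies for protocols that resist collusion. It then matches Theorem~\ref{thm:upper} when $\tau=\Omega(n)$.

\begin{theorem}\label{thm:collusion}
If the protocol in Theorem~\ref{thm:main} is $(1,1/n)$-private against $\tau$ colluders, then $R\ge c\min\{k,\tau/\sigma^2\}$.
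\end{theorem}

We do not know whether $R=\Omega(\min\{k,n/\sigma^2\})$ holds without an assumption on collusion.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c|}
\hline
Error $\sigma$ & Necessary cost & Sufficient cost\\
\hline\hline
$n^{1/2-\eta}$, $\ 0<\eta\le1/4$ & $n^{\eta}$ & $n^{2\eta}$\\
\hline
$n^{1/2-\eta}$, $\ 1/4\le\eta<1/2$ & $n^{3\eta-1/2}$ & $n^{2\eta}$\\
\hline
a large constant & $n$ & $n$\\
\hline
\end{tabular}
\caption{Cost per user, up to constant factors, for $k\ge n$, fixed $\epsilon\le1$ and $\delta\le1/n$. No resistance to collusion is assumed.}
\label{tab:summary}
\end{table}

\section{The Square-Root Barrier (Proofs of Theorem~\ref{thm:main} and Theorem~\ref{thm:collusion})}\label{sec:main}

The proof has two parts. The first concerns one user. Suppose that a view reveals little about her input $X\in[m]$, but determines $m$ masked bits, where bit $a$ is flipped exactly when $X=a$. We show that her message must then have entropy $\Omega(m)$, even if the masks depend slightly on $X$.

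The second part extracts such bits from any accurate protocol. The difficulty is that the estimation error may change completely when a single input changes. To stabilize it, we give the analyst a second message, for a fresh input and the same key, from each user in a sparse random set $B$. This reveals only $O(R|B|)$ nats on average. However, it lets the analyst evaluate the estimator on $2^{|B|}$ valid transcripts, and the average error over these transcripts is insensitive to any single user.

\subsection{An Inequality for One User}

Let $X$ have a distribution $p$ with full support on a finite set. Let $K$ be discrete and independent of $X$, and let $W=w(X,K)$. Let $C$ be a random variable that is a function of $K$ and also a function of $W$, with $H(W\mid C)\le\ell<\infty$. In the application, $K$ is everything except one user's input, $W$ is the analyst's view, and $C$ is that view without her message.

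\begin{lemma}\label{lem:memory}
For each value $a$ of $X$, let $F_a$ be a bounded complex function, and put $D_a=F_a(W)-\E[F_a(W)\mid K]$. For every $L\ge1$,
\begin{equation}\label{eq:memory}
\E\big[\,|D_X|\,\one\{r(X,W)\le L\}\big]\ \le\ \Big(8L\ell\sum_a p(a)\,\E|D_a|^2\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a random walk on views.} Draw $W_0$ from the law $P$ of $W$. For $t\ge1$, given the past, draw $K_t$ from the law of $K$ conditioned on $W=W_{t-1}$. Then draw a fresh $X_t\sim p$ and set $W_t=w(X_t,K_t)$. Each $(X_t,K_t,W_t)$ is distributed as $(X,K,W)$, and the value of $C$ never changes. The sequence $(W_t)$ is a stationary Markov chain with transition operator
\[
(M\phi)(w)=\E\big[\,\E[\phi(W)\mid K]\bigm|W=w\big].
\]
On $L^2(P)$ this operator is self-adjoint and satisfies $0\preceq M\preceq\mathrm{Id}$. Its Dirichlet form is
\[
\mathcal E(\phi):=\langle\phi,(\mathrm{Id}-M)\phi\rangle=\E\big|\phi(W)-\E[\phi(W)\mid K]\big|^2 .
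\]
In particular, $\mathcal E(F_a)=\E|D_a|^2$.

\emph{Step 2: the walk remembers at most $\ell$ nats.} Let $\iota_t=I(X_1;W_t\mid K_1)=I(X_1;K_1,W_t)$. For $t\le T$, given $K_t$, the pair $(X_t,W_T)$ is independent of everything drawn before $K_t$. The chain rule therefore gives
\[
\ell\ge H(W_T\mid W_0)\ge\sum_{t=1}^TI(X_t;W_T\mid W_0,K_1,X_1,\dots,X_{t-1},K_t)=\sum_{t=1}^T\iota_{T-t+1}.
\]
Hence $\sum_{t\ge1}\iota_t\le\ell$.

\emph{Step 3: the left side as a correlation.} Define
\[
\mathcal G_a=\{\kappa:r(a,w(a,\kappa))\le L\},\qquad d(a,\kappa)=F_a(w(a,\kappa))-\E[F_a(W)\mid K=\kappa].
\]
For $\kappa\in\mathcal G_a$, choose $q(a,\kappa)$ of modulus one with $q(a,\kappa)d(a,\kappa)=|d(a,\kappa)|$. For other $\kappa$, let $q(a,\kappa)=0$. Put
\[
\psi_a(X,K)=q(a,K)\Big(\frac{\one\{X=a\}}{p(a)}-1\Big),\qquad s_a(W)=\E[\psi_a(X,K)\mid W].
\]
Since $X$ and $K$ are independent, $\E[\psi_a(X,K)F_a(W)]=\E[q(a,K)d(a,K)]$. So the left side of~\eqref{eq:memory} equals
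\begin{equation}\label{eq:pairing}
\sum_ap(a)\,\E[s_a(W)F_a(W)].
\end{equation}

\emph{Step 4: decay of $s_a$ along the walk.} Fix $a$ and $t\ge1$, and write
\[
u(\kappa,w)=\Pr[K_1=\kappa,W_t=w\mid X_1=a],\qquad v(\kappa,w)=\Pr[K_1=\kappa,W_t=w].
\]
The Markov property at $W_1$ and reversibility give $\E[\psi_a(X_1,K_1)\mid W_t]=(M^{t-1}s_a)(W_t)$. That is,
\[
P(w)\,(M^{t-1}s_a)(w)=\sum_{\kappa\in\mathcal G_a}q(a,\kappa)\big(u(\kappa,w)-v(\kappa,w)\big).
\]
We have $\sum_\kappa v(\kappa,w)=P(w)$. By the definition of $\mathcal G_a$ and stationarity,
\[
\sum_{\kappa\in\mathcal G_a}u(\kappa,w)=\sum_{w_1:\,r(a,w_1)\le L}r(a,w_1)P(w_1)\Pr[W_t=w\mid W_1=w_1]\le L\,P(w).
\]
Thus $\sum_{\kappa\in\mathcal G_a}(\sqrt u+\sqrt v)^2\le4LP(w)$. Factor $u-v=(\sqrt u-\sqrt v)(\sqrt u+\sqrt v)$ and apply the Cauchy--Schwarz inequality. This yields
\[
\|M^{t-1}s_a\|^2\le4L\sum_{\kappa,w}(\sqrt u-\sqrt v)^2\le4L\,D_{\rm KL}(u\|v).
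\]
The average of $D_{\rm KL}(u\|v)$ over $a\sim p$ is $\iota_t$. By Step~2,
\begin{equation}\label{eq:decay}
\sum_ap(a)\sum_{j\ge0}\|M^js_a\|^2\le4L\ell .
\end{equation}

\emph{Step 5: conclusion.} Let $\phi_T=\sum_{j<T}M^js_a$. Then $(\mathrm{Id}-M)\phi_T=s_a-M^Ts_a$, which tends to $s_a$ by~\eqref{eq:decay}. Since $0\preceq M\preceq\mathrm{Id}$, we have $0\le\langle s_a,M^{2j+1}s_a\rangle\le\langle s_a,M^{2j}s_a\rangle=\|M^js_a\|^2$. Therefore
\[
\mathcal E(\phi_T)\le\sum_{j<T}\langle s_a,M^js_a\rangle\le2\sum_{j\ge0}\|M^js_a\|^2 .
\]
Apply the Cauchy--Schwarz inequality for the form $\mathcal E$ to $\phi_T$ and $\overline{F_a}$, and let $T\to\infty$. We get
\[
\big|\E[s_a(W)F_a(W)]\big|^2\le2\,\mathcal E(F_a)\sum_{j\ge0}\|M^js_a\|^2 .
\]
Substitute this into~\eqref{eq:pairing}, apply Cauchy--Schwarz to the sum over $a$, and use~\eqref{eq:decay}.
\end{proof}

We now deduce the statement about masked bits. Let $C_0=4000\,e^{51}$.

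\begin{lemma}\label{lem:parity}
In the setting above, let $X$ be uniform on $[m]$ with $m\ge2$, and suppose that $I(X;W)\le5$. Suppose that for each $a\in[m]$ there is a function $F_a$ with $F_a(W)=(-1)^{\one\{X=a\}}\Gamma_a$, where
\[
|\Gamma_a|\le1,\qquad\E|\Gamma_a|\ge\tfrac14,\qquad\sum_{a=1}^m\E\big|\Gamma_a-\E[\Gamma_a\mid K]\big|^2\le\frac1{1600}.
\]
Then $m\le C_0\ell$.
\end{lemma}

\begin{proof}
Write $\chi_a=(-1)^{\one\{X=a\}}$ and $\mu_a=\E[\Gamma_a\mid K]$. Then
\[
D_a=(\chi_a-\E\chi_a)\,\mu_a+\Delta_a,
\]
where $\Delta_a$ is $\chi_a(\Gamma_a-\mu_a)$ minus its conditional mean given $K$. Thus $\sum_a\E|\Delta_a|^2\le1/1600$. Since $\mathrm{Var}(\chi_a)\le4/m$ and $|\mu_a|\le1$, we have $\sum_a\E|D_a|^2\le(2+\frac1{40})^2\le5$.

On the other hand, $|\chi_a-\E\chi_a|=2-2/m\ge1$ when $X=a$, so $|D_X|\ge|\mu_X|-|\Delta_X|$. Here $\E|\Delta_X|\le(\sum_a\E|\Delta_a|^2)^{1/2}\le\frac1{40}$. Because $X$ is independent of $K$, we also have $\E|\mu_X|=\frac1m\sum_a\E|\mu_a|\ge\frac14-\frac1{40}$.

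Take $L=e^{51}$. The identity $I(X;W)=\sum_{x,w}p(x)P(w)(r\log r-r+1)$ has nonnegative terms. Keeping those with $r>L$ shows that $\Pr[r(X,W)>L]\le I(X;W)/(\log L-1)\le\frac1{10}$. The left side of~\eqref{eq:memory} is therefore at least $\frac14-\frac1{40}-\frac1{10}-\frac1{40}=\frac1{10}$. Lemma~\ref{lem:memory} gives $\frac1{100}\le40L\ell/m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\ell=R+3$, $\gamma=1/\ell\le\frac14$ and $m=\lfloor C_0\ell\rfloor+1$. If $m>\min\{k,n\}$, then $R\ge c\min\{k,n\}$ and we are done. So assume $m\le\min\{k,n\}$.

Let $X$ and $X'$ be independent and uniform on $[m]^n$. Put $Y_j=f_j(X_j,U,V)$ and $Y'_j=f_j(X'_j,U,V)$, with the same keys in both. By~\eqref{eq:mi} and~\eqref{eq:cost},
\begin{equation}\label{eq:HY}
H(Y\mid V)\le n\ell .
\end{equation}
Independently, choose a uniform user $i$, and a set $B$ that contains each $j\ne i$ independently with probability $\gamma$. We will apply Lemma~\ref{lem:parity} to the input $X_i$, with
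\[
K=(i,B,U,V,X_{-i},X'),\qquad W=(i,B,V,Y,X_B,X'_B,Y'_B),
\]
and with $C$ equal to $W$ with $Y_i$ removed. The input $X_i$ is independent of $K$, the view $W$ is a function of $(X_i,K)$, and $C$ is a function of $K$. By~\eqref{eq:han} applied to the random set $\{i\}$, and by~\eqref{eq:HY}, we have $H(W\mid C)\le\ell$.

\medskip\noindent\textbf{The second messages reveal little.}
Fix a set $B$ and let $O_B=(V,Y,X_B,X'_B,Y'_B)$. Then
\begin{align*}
\sum_{j\notin B}I(X_j;O_B)
&\stackrel{(a)}{\le}I(X_{B^c};O_B)
\le I(X_{B^c};V,Y,X_B,X'_B)+H(Y'_B\mid Y_{B^c},V)\\
&\stackrel{(b)}{\le}3|B^c|+H(Y_B\mid Y_{B^c},V).
\end{align*}
Step~$(a)$ holds because the inputs are independent. In step~$(b)$, the first term is bounded by the chain rule and~\eqref{eq:mi}, since $X'$ is independent of $(X,Y,V)$. For the second term, $(Y'_B,Y_{B^c},V)$ has the same law as $(Y_B,Y_{B^c},V)$.

Let $\tilde B$ contain each element of $[n]$ independently with probability $\gamma$. Given $i=j$, the set $B$ is distributed as $\tilde B$ conditioned on $j\notin\tilde B$. Using~\eqref{eq:han} and~\eqref{eq:HY}, we obtain
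\[
I(X_i;W)=\frac1{n(1-\gamma)}\,\E_{\tilde B}\sum_{j\notin\tilde B}I(X_j;O_{\tilde B})\le3+\frac{\gamma\ell}{1-\gamma}\le5 .
\]

\medskip\noindent\textbf{Averaging stabilizes the error.}
Let $N=\lceil8\sigma\rceil$ and $\mathbf e(z)=\exp(\pi\sqrt{-1}\,z/N)$. For $x\in[m]^n$, define
\[
G_a(x,U,V)=\mathbf e\big(Z_a-h_a(x)\big),
\]
where $Z_a$ is the estimate produced from the input $x$ and the keys $(U,V)$. Accuracy implies that, for every $x$,
\begin{equation}\label{eq:phase}
\mathrm{Re}\,\E\,G_a(x,U,V)\ge\tfrac23\cos\tfrac\pi8-\tfrac13\ge\tfrac14 .
\end{equation}
For $A\subseteq B$, let $X^A$ and $Y^A$ be obtained from $X$ and $Y$ by taking the coordinates in $A$ from $X'$ and $Y'$. Each message depends on only one input, so $Y^A$ is exactly the transcript for the input $X^A$. Put
\[
\Psi_a=2^{-|B|}\sum_{A\subseteq B}G_a(X^A,U,V).
\]
Then $|\Psi_a|\le1$, and $\E|\Psi_a|\ge\frac14$ by~\eqref{eq:phase}. The following lemma is proved in Appendix~\ref{app:smooth}.

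\begin{lemma}\label{lem:smooth}
For every $a\in[m]$, $\ \E\big|\Psi_a-\E[\Psi_a\mid K]\big|^2\le2/(\gamma n)$.
\end{lemma}

\noindent\textbf{The view determines masked parities.}
The quantity
\begin{equation}\label{eq:Phi}
\Phi_a=2^{-|B|}\sum_{A\subseteq B}\mathbf e\big(Z_a(Y^A,V)-h_a(X^A_B)\big)=\mathbf e\big(h_a(X_{B^c})\big)\,\Psi_a
\end{equation}
is a function of $W$. Let $\Omega_N(z)=|z|\,(z/|z|)^N$, with $\Omega_N(0)=0$. This map preserves the modulus and multiplies the argument by $N$. It is $N$-Lipschitz. Indeed, two points with moduli $\rho,\rho'$ and angle $\theta$ between them are at squared distance $(\rho-\rho')^2+4\rho\rho'\sin^2(\theta/2)$, and $|\sin(N\theta/2)|\le N|\sin(\theta/2)|$.

Set $F_a(W)=\Omega_N(\Phi_a)$. For an integer $h$ we have $\mathbf e(h)^N=(-1)^h$. Hence
\[
F_a(W)=(-1)^{\one\{X_i=a\}}\,\Gamma_a,\qquad\text{where }\ \Gamma_a=(-1)^{h_a(X_{B^c\setminus\{i\}})}\,\Omega_N(\Psi_a).
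\]
We have $|\Gamma_a|=|\Psi_a|$, and the sign in $\Gamma_a$ is a function of $K$. A conditional mean minimizes the squared error, so Lemma~\ref{lem:smooth} gives
\begin{equation}\label{eq:final}
\sum_{a=1}^m\E\big|\Gamma_a-\E[\Gamma_a\mid K]\big|^2\le\sum_{a=1}^m\E\big|\Omega_N(\Psi_a)-\Omega_N(\E[\Psi_a\mid K])\big|^2\le\frac{2mN^2}{\gamma n}.
\end{equation}
If the right side were at most $1/1600$, Lemma~\ref{lem:parity} would give $m\le C_0\ell$, contrary to the choice of $m$. Therefore $3200\,m\ell N^2>n$. Since $m\le2C_0\ell$, $\ell\le4R$ and $N\le9\sigma$, we conclude that $R\ge c\sqrt n/\sigma$. \qed

\subsection{Proof of Theorem~\ref{thm:collusion}}

Keep $\ell$, $m$, $N$, $X$ and $G_a$ as above. As before, we may assume $m\le\min\{k,n\}$. Let $i$ be uniform, and let $B$ be a uniform $\tau$-subset of $[n]\setminus\{i\}$. Take
\[
K=(i,B,U,V,X_{-i}),\qquad W=(i,B,V,Y,U_B),
\]
and let $C$ be $W$ without $Y_i$. Again $H(W\mid C)\le\ell$. Privacy against $\tau$ colluders and Lemma~\ref{lem:privacy} give $I(X_i;W)\le3$.

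Let $\Psi_a$ be the average of $G_a$ over all values in $[m]^B$ of the inputs in $B$. The keys $U_B$ and $V$ determine the messages of $B$ for all these values. So $\Phi_a=\mathbf e(h_a(X_{B^c}))\Psi_a$ is a function of $W$, as in~\eqref{eq:Phi}. Appendix~\ref{app:smooth} shows that now
\begin{equation}\label{eq:smooth2}
\E\big|\Psi_a-\E[\Psi_a\mid K]\big|^2\le\frac1{\tau+1}.
\end{equation}
The right side of~\eqref{eq:final} becomes $mN^2/(\tau+1)$. By Lemma~\ref{lem:parity} it exceeds $1/1600$, which gives $R\ge c\tau/\sigma^2$. \qed

\section{The Price of Central Accuracy (Proof of Theorem~\ref{thm:central})}\label{sec:central}

We show that, in any private protocol, deleting a few messages destroys most of what a very accurate analyst knows about the distribution of the inputs. Those few messages must therefore be long.

Let $m\le k$ be even, with $m\ge2$ and $\delta\le1/m$. Let $\theta$ be a standard Gaussian vector in $\mathbb R^{m/2}$. Let $\xi_a=\xi(\theta_a)$, where $\xi+\frac12$ is the standard Gaussian distribution function. The $\xi_a$ are independent and uniform on $[-\frac12,\frac12]$. Define a distribution on $[m]$ by
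\[
p_\theta(2a-1)=\frac{1+\xi_a}m,\qquad p_\theta(2a)=\frac{1-\xi_a}m\qquad(a\in[m/2]).
\]
For a block size $s\le n$, form $\lfloor n/s\rfloor$ disjoint blocks of $s$ users. Give each block an independent copy of $\theta$, and draw its inputs i.i.d.\ from $p_\theta$. The remaining users get independent uniform inputs in $[m]$.

Let $\boldsymbol\theta$ collect all the copies. Since $p_\theta\le3/(2m)$, we have $I(X;\boldsymbol\theta)\le n\log\frac32$. Given $\boldsymbol\theta$, the inputs are independent and~\eqref{eq:mi} applies. So $I(X;Y\mid V)\le I(X;\boldsymbol\theta)+I(X;Y\mid V,\boldsymbol\theta)\le4n$, and~\eqref{eq:cost} gives $H(Y\mid V)\le5nR$. There are at least $n/(2s)$ blocks. By~\eqref{eq:han}, some block $A$ satisfies
\begin{equation}\label{eq:block}
H(Y_A\mid O)\le10sR,\qquad\text{where }O=(V,X_{A^c},Y_{A^c}).
\end{equation}
From now on $\theta$ is the parameter of this block. Note that $O$ is independent of $(\theta,X_A)$.

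\begin{lemma}\label{lem:erase}
For every integer $d\ge1$, $\ \displaystyle I(\theta;Y_A,O)\le\frac{5s^2}{md}+10dR$.
\end{lemma}

\begin{proof}
For $d\ge s$ this follows from~\eqref{eq:block}, so let $d<s$. Fix $\theta$ and let $g=\nabla_\theta\log p_\theta$. The coordinates of $g$ have mean zero and disjoint supports, and
\[
\E g_a^2=\frac{2\,\xi'(\theta_a)^2}{m(1-\xi_a^2)}\le\frac1m .
\]
Hence $\E\,gg^{\mathsf T}\preceq\mathrm{Id}/m$. For $S\subseteq A$, the score of the observation $(Y_S,O)$ is
\[
\Lambda_S=\E\Big[\sum_{j\in A}g(X_j)\Bigm|Y_S,O\Big].
\]
Put $J(S)=\E\|\Lambda_S\|^2$. For $j\in S$, the tower property gives $\E\|\Lambda_S-\Lambda_{S\setminus j}\|^2=J(S)-J(S\setminus j)$. For $j\in A\setminus S$, the input $X_j$ is independent of $(Y_S,O)$. Using this for $S$ and for each $S\setminus j$,
\[
J(S)=\sum_{j\in S}\E\big\langle\Lambda_S-\Lambda_{S\setminus j},\ \E[g(X_j)\mid Y_S,O]\big\rangle\le\frac3{\sqrt m}\sum_{j\in S}\sqrt{J(S)-J(S\setminus j)} .
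\]
The inequality uses Cauchy--Schwarz and Lemma~\ref{lem:privacy}.

Let $J_t$ be the average of $J(S)$ over sets of size $t$. It is nondecreasing in $t$. By Jensen's inequality, $J_t^2\le(9s^2/m)(J_t-J_{t-1})$. If $J_{s-d}>0$, it follows that for $s-d<t\le s$,
\[
\frac1{J_{t-1}}-\frac1{J_t}\ge\frac{J_t-J_{t-1}}{J_t^2}\ge\frac m{9s^2}.
\]
Summing over $t$ gives $J_{s-d}\le9s^2/(md)$, and this holds for every $\theta$.

The Gaussian logarithmic Sobolev inequality~\cite{Gross} states that
\[
\E[f\log f]-\E f\log\E f\le\tfrac12\,\E\big[\|\nabla f\|^2/f\big]
\]
for smooth positive bounded functions $f$ of a standard Gaussian vector. Apply it to $f(\theta)=\Pr[(Y_S,O)=o\mid\theta]$ and sum over the possible values $o$. This gives $I(\theta;Y_S,O)\le\frac12\E_\theta J(S)$. Finally,
\[
I(\theta;Y_A,O)\le I(\theta;Y_S,O)+H(Y_{A\setminus S}\mid Y_S,O).
\]
Average over sets $S$ of size $s-d$. The first term contributes at most $9s^2/(2md)$. By~\eqref{eq:han} and~\eqref{eq:block}, the second contributes at most $10dR$.
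\end{proof}

In the other direction, suppose that some function $\hat\xi_a$ of $(Y_A,O)$ is within $\frac1{20}$ of $\xi_a$ with probability at least $\frac35$. If $\hat\xi_a$ and $\xi_a$ were independent, this probability would be at most $\frac1{10}$. By data processing,
\begin{equation}\label{eq:learn}
I(\theta_a;Y_A,O)\ge\tfrac35\log6+\tfrac25\log\tfrac49\ge\tfrac12 .
\end{equation}
Since the $\theta_a$ are independent, $I(\theta;Y_A,O)\ge\sum_aI(\theta_a;Y_A,O)$.

\medskip\noindent\textbf{Part (1).} Let $\lambda=\lceil36000\,\sigma\rceil$. If $n<2\lambda$, the claim follows from $R\ge1$. Otherwise let $m$ be the largest even integer not exceeding $\min\{k,n/\lambda\}$, and let $s=\lambda m$. Take
\[
\hat\xi_a=\frac{Z_{2a-1}-h_{2a-1}(X_{A^c})}\lambda-1 .
\]
Given $\theta$, the count $h_{2a-1}(X_A)$ has mean $\lambda(1+\xi_a)$ and variance at most $3\lambda/2$. By Chebyshev's inequality, it deviates from its mean by more than $\lambda/40$ with probability at most $2400/\lambda\le\frac1{15}$. Also $\sigma\le\lambda/40$. So $|\hat\xi_a-\xi_a|\le\frac1{20}$ with probability at least $\frac23-\frac1{15}=\frac35$.

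By~\eqref{eq:learn}, $I(\theta;Y_A,O)\ge m/4$. Lemma~\ref{lem:erase} with $d=40\lambda^2$ gives $m/4\le m/8+400\lambda^2R$. Hence
\[
R\ge\frac m{3200\lambda^2}\ge c\min\Big\{\frac k{\sigma^2},\frac n{\sigma^3}\Big\}.
\]

\noindent\textbf{Part (2).} Let $m$ be the largest even integer not exceeding $k$, and let $s=n$. Take $\hat\xi_a=m\hat p_{2a-1}-1$. Then $\sum_a\E|\hat\xi_a-\xi_a|\le m/200$. So at least half of the $m/2$ indices satisfy $\E|\hat\xi_a-\xi_a|\le\frac1{50}$. By Markov's inequality, \eqref{eq:learn} applies to each of them, and $I(\theta;Y_A,O)\ge m/8$. Lemma~\ref{lem:erase} with $d=\lceil80n^2/m^2\rceil$ gives $m/16\le10dR$. Hence $R\ge c\min\{k,k^3/n^2\}$. \qed

\section{Achievability (Proof of Theorem~\ref{thm:upper})}\label{sec:upper}

\textbf{Private sums.} Consider a group of users and a public map $u:[k]\to\mathbb Z^d$ with $\|u(x)-u(x')\|_1\le\Delta$ for all $x,x'$. Let $\alpha=\epsilon/(2\Delta)$, and let $\nu(z)\propto e^{-\alpha\|z\|_1}$ on $\mathbb Z^d$. Under $\nu$, each coordinate has mean absolute value at most $1/\alpha$, variance at most $2/\alpha^2$, and entropy at most $1+\log(1+2/\alpha)$.

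Each user $i$ in the group receives an independent key $U_i\sim\nu$ and sends $Y_i=u(x_i)+U_i$. The analyst receives the key $V_0=\zeta+\sum_iU_i$, where $\zeta\sim\nu$ is independent of the rest, and computes
\[
\sum_iY_i-V_0=\sum_iu(x_i)-\zeta .
\]
Condition on the keys of all users other than $i$. What remains of the view is the pair $(Y_i,\zeta+U_i)$. It equals $(y,v)$ with probability $\nu(y-u(x_i))\,\nu(v-y+u(x_i))$. Changing $x_i$ multiplies this by at most $e^{2\alpha\Delta}=e^\epsilon$. So the scheme is $(\epsilon,0)$-private against any number of colluders. This remains true when disjoint groups run independent copies.

\medskip\noindent\textbf{Key entropy $O(k)$.} Use one group, and let $u(x)$ be the $x$th standard basis vector, so that $d=k$ and $\Delta=2$. Each count has mean squared error at most $32/\epsilon^2$. By Chebyshev's inequality, the protocol is $\sigma$-accurate when $\sigma^2\ge96/\epsilon^2$.

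\medskip\noindent\textbf{Key entropy $O(\lceil n/\sigma^2\rceil)$.} Divide the users into $\lceil n/b\rceil$ groups of at most $b$ users. For each group and each $j\in[5]$, publicly draw independent uniformly random functions $\pi_j:[k]\to[b]$ and $\varsigma_j:[k]\to\{\pm1\}$. Let $u(x)$ consist of five rows of length $b$. Row $j$ has the entry $\varsigma_j(x)$ in position $\pi_j(x)$ and zeros elsewhere. Then $d=5b$, $\Delta=10$ and $\alpha=\epsilon/20$.

To estimate the count of $a$ in a group, multiply entry $\pi_j(a)$ of row $j$ of the noisy sum by $\varsigma_j(a)$, and take the median of the five results. The five errors are independent and symmetric. Each has mean absolute value at most $\mu=1+20/\epsilon$, because on average at most one user holding another symbol collides with $a$.

If the error of the median exceeds $z$ in absolute value, so do at least three of the five errors. This has probability at most $10(\mu/z)^3$. The mean squared error of the median is therefore at most
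\[
\int_0^\infty2z\min\{1,10\mu^3/z^3\}\,dz=3\cdot10^{2/3}\mu^2\le14\mu^2 .
\]
The errors of different groups are independent and symmetric. So the sum of the group estimates has mean squared error at most $14\mu^2\lceil n/b\rceil$. If $\sigma^2\ge84\mu^2$ and $b=\lceil84\mu^2n/\sigma^2\rceil$, this is at most $\sigma^2/3$, and the protocol is $\sigma$-accurate. The key entropy per user is at most $5b\,(1+\log(1+40/\epsilon))$. Choosing the cheaper of the two protocols proves the theorem. \qed

\appendix

\section{Proof of Lemma~\ref{lem:privacy}}\label{app:privacy}

Let $p$ be the law of $X$, and let $E_x=\{w:r(x,w)>2e\}$. Averaging the privacy condition over $x'\sim p$ gives
\[
\Pr[W\in E_x\mid X=x]\le e\Pr[W\in E_x]+\delta\le\tfrac12\Pr[W\in E_x\mid X=x]+\delta .
\]
So this probability is at most $2\delta$. Also $r(x,w)\le1/p(x)\le2m$. Therefore $\E\,r(X,W)\le2e+4m\delta\le10$. By Jensen's inequality, $I(X;W)\le\log10\le3$.

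For a unit vector $v$, the Cauchy--Schwarz inequality gives
\[
\big\langle v,\E[g(X)\mid W=w]\big\rangle^2=\Big(\sum_xp(x)\,(r(x,w)-1)\,\langle v,g(x)\rangle\Big)^2\le\beta\sum_xp(x)\,(r(x,w)-1)^2 .
\]
Take the supremum over $v$ and then average over $w$. The right side becomes $\beta\,(\E\,r(X,W)-1)\le9\beta$. \qed

\section{Proof of Lemma~\ref{lem:smooth} and of Inequality~\eqref{eq:smooth2}}\label{app:smooth}

Fix $a$ and the keys $(U,V)$, and write $G(x)=G_a(x,U,V)$. We use the Efron--Stein decomposition $G=\sum_{S\subseteq[n]}G_S$ with respect to the uniform measure on $[m]^n$; see~\cite[Chapter~8]{OD}. The function $G_S$ depends only on $x_S$ and has mean zero in each of these coordinates. Moreover, $\sum_S\|G_S\|^2=\|G\|^2=1$.

In the setting of Lemma~\ref{lem:smooth}, fix $(i,B)$. Averaging over $X_i$ removes exactly the terms with $i\in S$, so
\[
\Psi_a-\E[\Psi_a\mid K]=\sum_{S\ni i}2^{-|S\cap B|}\sum_{A\subseteq S\cap B}G_S(X^A).
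\]
Different pairs $(S,A)$ in this sum involve different subsets of the $2n$ independent variables $X_j,X'_j$, and each term has mean zero in each of its variables. The terms are therefore orthogonal, and the second moment of the sum is $\sum_{S\ni i}2^{-|S\cap B|}\|G_S\|^2$. Its average over $(i,B)$ is
\[
\frac1n\sum_{S}|S|\,(1-\gamma/2)^{|S|-1}\,\|G_S\|^2\le\frac2{\gamma n}.
\]
Here we used $d(1-\gamma/2)^{d-1}\le\sum_{j=0}^{d-1}(1-\gamma/2)^j\le2/\gamma$. Averaging over the keys proves Lemma~\ref{lem:smooth}.

In the setting of~\eqref{eq:smooth2}, the difference $\Psi_a-\E[\Psi_a\mid K]$ is the sum of $G_S(X)$ over the sets $S$ with $i\in S$ and $S\cap B=\emptyset$. A set of size $d$ meets these conditions with probability
\[
\frac dn\cdot\frac{\binom{n-d}\tau}{\binom{n-1}\tau}\le\frac{\sum_{j=1}^d\binom{n-j}\tau}{n\binom{n-1}\tau}\le\frac{\binom n{\tau+1}}{n\binom{n-1}\tau}=\frac1{\tau+1}.
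\]
Orthogonality of the $G_S$ now gives~\eqref{eq:smooth2}. \qed

\end{document}
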